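# Provable Limits of Adaptivity under Non-uniform Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of Adam and related optimizers often replace $L$-smoothness by a bound $\|\nabla^2f\|\le\ell(\|\nabla f\|)$. Wang et al. treated linear $\ell$ and asked whether Adam can cope with polynomials of higher degree. Later nonconvex guarantees stop at quadratic growth, leaving open whether a better algorithm could go further.

We locate the limit exactly, for every $\ell$. Let $\Delta$ bound the initial optimality gap and put $\Delta_\star=\int_0^\infty u\,du/\ell(u)$. If $\Delta<\Delta_\star$, shuffled Adam finds approximate stationary points in a number of steps polynomial in the dimension $d$ and the inverse accuracy. If $\Delta>\Delta_\star$, every randomized algorithm needs $e^{\Omega(d)}$ queries, even with exact derivatives of all orders, and Adam has no finite guarantee even in the plane.

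We also show that $e^{O(d)}$ queries suffice, and we determine the dimension-free deterministic complexity for every $\ell$. In particular, polynomial smoothness is tractable for all initial gaps exactly when its degree is at most two.

## 1 Introduction

Training a model usually means minimizing an average of losses,
$$f(w)=\frac1n\sum_{i=1}^{n}f_i(w),\qquad w\in\mathbb R^d,$$
and Adam [1] is the standard tool. The curvature of such objectives tends to grow with the gradient. Zhang et al. [2] modeled this by the condition $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$.

Wang et al. [3] analyzed reshuffled Adam under that condition and argued that its strength is adapting to local curvature. They closed by asking whether Adam still works when the curvature is bounded by a higher-order polynomial of the gradient norm. Behind this lies a more general question:

> Under which conditions $\|\nabla^2f\|\le\ell(\|\nabla f\|)$ can Adam, or any other method, find a stationary point efficiently?

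We show that the answer depends on one number. Define
$$\Psi(u)=\int_0^u\frac{s\,ds}{\ell(s)},\qquad \Delta_\star=\Psi(\infty)\in(0,\infty].$$
We call $\Delta_\star$ the *critical gap*.

**Our contribution.**

- **Above the critical gap, no method is efficient.** If $\Delta>\Delta_\star$, every randomized method of any order needs $e^{\Omega(d)}$ queries. When $\Delta$ exceeds an absolute multiple of $\Delta_\star$, this is the cost of merely halving the initial gradient norm, however small that norm is. To our knowledge, this is the first intractability result for non-uniform smoothness that covers all algorithms.
- **Below it, Adam converges.** For every $\Delta<\Delta_\star$, shuffled Adam converges on every trajectory under affine variance. We also cover independent sampling with only second moments.
- **Both regimes have matching bounds.** At fixed accuracy, the complexity above the critical gap is $e^{\Theta(d)}$. We also give a formula for the dimension-free deterministic complexity, tight up to a constant rescaling of $\Delta$.

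**Organization of this paper.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main theorems, and Section 5 explains their proofs. Section 6 gives the matching bounds. Sections 7 and 8 discuss scope and open questions. The appendices contain the full proofs.

## 2 Related works

**Convergence analysis for Adam.** After [3], Wang et al. [4] separated Adam from SGD with momentum for linear $\ell$. Li, Rakhlin and Jadbabaie [5] allowed subquadratic $\ell$, with bounded or sub-Gaussian noise. Hong and Lin [6] and Jin et al. [7] study generalized smoothness under weaker noise assumptions. For shuffling SGD, He et al. [8] cover subquadratic $\ell$.

Our analysis of Adam combines known tools: the stopping time of [5], the auxiliary sequence used in [3], and the surrogate denominator of [9, 10]. An exact gradient bound lets these tools reach the critical gap.

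**Relaxed smoothness assumptions.** Li et al. [11] introduced general $\ell$. They proved nonconvex guarantees for subquadratic growth, and showed that gradient descent with a constant step can be exponentially slow at quadratic growth.

That obstruction is specific to the algorithm. Tyurin [12] removed it with a gradient-dependent step size. For superquadratic $\ell$, his nonconvex result additionally assumes bounded gradients. We show that no algorithm can do without some such extra assumption.

The condition $\Delta_\star=\infty$ is Nagumo's classical growth condition for second-order differential equations [13].

**Lower bounds.** Carmon et al. [14] settled the $L$-smooth case, and we use their chain function in Theorem 6.2.

The closest precedent for our main construction is due to Kornowski and Shamir [15]. They showed that getting near a stationary point of a *nonsmooth Lipschitz* function takes exponentially many queries. We borrow their idea of a funnel whose tip is hard to locate and whose exit points in a hidden direction. Our setting also requires a smooth tip with no critical point, a Hessian bound at every scale, and an exit that uses almost no more than $\Delta_\star$ of function value.

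## 3 Preliminaries

**Notations.** Norms are Euclidean or operator norms. Products, quotients and roots of vectors are coordinatewise. The letters $c,C$ denote positive absolute constants, and $X\lesssim Y$ means $X\le CY$. We write $f^*=\inf f$. A point is $\varepsilon$-stationary if $\|\nabla f\|\le\varepsilon$ there.

**Pseudocode.** As in [3], we omit bias correction.

> **Algorithm 1 (Adam).** Set $w_0=m_{-1}=v_{-1}=0$. For $t=0,\dots,T-1$, obtain a stochastic gradient $g_t$ at $w_t$ and set
> $$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
> $$w_{t+1}=w_t-\eta\,\frac{m_t}{\sqrt{v_t}+\xi}.$$

**Assumptions.** Throughout, $\ell:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing. A $C^2$ function on $\mathbb R^d$ is *$\ell$-smooth* if $\|\nabla^2f\|\le\ell(\|\nabla f\|)$ everywhere.

**Assumption 3.1.** The function $f$ is $\ell$-smooth and $f(0)-f^*\le\Delta$, where $\Delta>0$. We denote this class by $\mathcal F_d(\ell,\Delta)$.

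**Assumption 3.2 (Affine variance).** For some $D_0\ge0$ and $D_1\ge1$, one of the following holds.

- **(S) Shuffling.** Each $f_i$ is $\ell$-smooth and $\frac1n\sum_i\|\nabla f_i\|^2\le D_0+D_1\|\nabla f\|^2$. Each epoch of $n$ steps uses every component once, in an arbitrary order.
- **(I) Independent sampling.** Given the past, $g_t$ has mean $\nabla f(w_t)$ and second moment at most $D_0+D_1\|\nabla f(w_t)\|^2$. In this case we put $n=1$.

In [3], smoothness is assumed only for the components. Under (S), $f$ is then smooth with respect to $u\mapsto\ell(\sqrt{n(D_0+D_1u^2)})$. This substitution preserves the property $\Delta_\star=\infty$.

**Oracle model.** A *method* picks queries $x_1,x_2,\dots$ adaptively, possibly at random. At each query it receives the value of $f$ and all derivatives that exist. It knows $\ell,\Delta,\varepsilon$, and its output counts as a query.

A method is *zero-respecting* if each query is supported on coordinates where some earlier gradient was nonzero [14]. Full-batch Adam is zero-respecting under any schedule of its hyperparameters. So are momentum, clipped and normalized gradient descent.

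## 4 The critical gap separates convergence from intractability

**Theorem 4.1 (Above the critical gap).** Suppose $\Delta>\Delta_\star$, and put $\alpha=c\min\{1,\Delta/\Delta_\star-1\}^4$. Let $\varepsilon>0$, $d\ge2$ and $T\ge1$.

**(a)** There is a distribution over $C^\infty$ functions in $\mathcal F_d(\ell,\Delta)$ under which every method satisfies
$$\Pr\Big[\min_{t\le T}\|\nabla f(x_t)\|\le\varepsilon\Big]\le2Te^{-\alpha d}.$$

**(b)** For every deterministic zero-respecting method, some $C^\infty$ function in $\mathcal F_2(\ell,\Delta)$ has $\|\nabla f(x_t)\|>\varepsilon$ for all $t\le T$.

**(c)** If $\Delta\ge C\Delta_\star$, the functions in (a) and (b) can be chosen with $\|\nabla f(0)\|\le2\varepsilon$.

**Explanation for Theorem 4.1.** Part (a) applies to every preconditioner, clipping rule, line search and higher-order scheme. Part (b) shows that Adam has no finite worst-case iteration count in two dimensions. A finite grid search does not help, since all its runs together form one zero-respecting method. Part (c) shows that a small initial gradient does not remove the difficulty.

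**Theorem 4.2 (Below the critical gap).** Let Assumptions 3.1 and 3.2 hold with $\Delta<\Delta_\star$. Fix $\Delta'\in(\Delta,\Delta_\star)$, $\beta_1\in[0,1)$ and $\xi>0$. Define
$$M=\Psi^{-1}(\Delta'),\qquad R=\sqrt{n(D_0+4D_1M^2)},\qquad L=\ell(R),$$
$$\Lambda=\log(e+R^2/\xi^2),\qquad b=n+\frac1{1-\beta_1},\qquad \mu=\min\{\Delta,\Delta'-\Delta\}.$$
Run Adam for $T=Kn\ge2$ steps with $\beta_2=1-1/T$ and $\eta=\theta/\sqrt T$, where
$$0<\theta\le\frac{c}{bd}\min\Big\{\frac ML,\frac{\mu}{R\Lambda}\Big\}.$$
Under (S), every trajectory satisfies
$$\frac1T\sum_{t<T}\|\nabla f(w_t)\|^2\lesssim\frac{(R+\xi)\Delta}{\theta\sqrt T}.\tag{1}$$
Under (I), put $p=2\Delta/\Delta'$. With probability at least $1-4p$, (1) holds with an extra factor $p^{-3/2}$.

**Explanation for Theorem 4.2.** With the other parameters fixed, $O(d^2\varepsilon^{-4})$ steps suffice. No gradient bound is assumed, and a small stabilizer $\xi$ costs only a logarithm. If $\Delta_\star=\infty$, every initial gap and every confidence level is allowed.

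**On the range of $\ell$.** For $\ell(u)=L_0+L_1u^\rho$ with $L_0,L_1>0$, we have $\Delta_\star=\infty$ when $\rho\le2$. For $\rho>2$,
$$\Delta_\star=\frac{\pi/\rho}{\sin(2\pi/\rho)}\,L_0^{2/\rho-1}L_1^{-2/\rho}.$$
The criterion also resolves logarithmic factors. The condition with $\ell(u)=1+u^2\log^s(e+u)$, $s\ge0$, is tractable for all gaps exactly when $s\le1$.

## 5 Proof sketch

**Stage I: the cost of reducing a gradient.** Along steepest descent, lowering the gradient norm from $u$ to zero uses at least $\Psi(u)$ of function value. Below the critical gap, this bounds the gradient on the sublevel set. Adam's steps are bounded, and its total error is small enough to keep it in a slightly larger sublevel set.

Above the critical gap, even an arbitrarily large gradient can be reduced to zero within the available function value. The objective can then contain arbitrarily steep regions, in which it can vary on arbitrarily small scales.

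**Stage II: hiding the stationary points.** We build a funnel whose center shifts randomly at $T$ nested scales. With high probability, each query reveals at most one new shift, so $T$ queries cannot locate the tip.

An exit cone leaves the tip in a random direction. It is almost a half-space, yet it occupies an exponentially small fraction of all directions. Queries outside the cone and away from the tip receive answers that do not depend on this direction.

**Stage III: enforcing $\ell$-smoothness.** This geometry is encoded by a function $h$ whose gradient is bounded away from zero and whose Hessian is $O(1/|h|)$. We set $f=\varphi\circ h$, where $\varphi$ is steep near zero and flattens about as fast as $\ell$ permits. Inside the exit, $h$ is nearly affine. The descent there costs only slightly more than $\Delta_\star$, which gives the exact threshold.

## 6 Comparison between Adam and optimal methods

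The exponential dependence in Theorem 4.1 is the true one.

**Theorem 6.1.** For every $\ell$ and $u>0$, a deterministic method using values and gradients finds an $\varepsilon$-stationary point of any $f\in\mathcal F_d(\ell,\Delta)$ within
$$1+\frac{2\ell(2u)\Delta}{\varepsilon^2}+\Big(1+\frac{32\ell(u)\Delta}{u^2}\Big)^{d+1}$$
queries.

Let $\mathcal N(\Delta,\varepsilon)$ be the least number of queries with which a deterministic first-order method succeeds on $\mathcal F_d(\ell,\Delta)$ for all $d$. With $\sup\emptyset=0$, define
$$\mathcal K(\Delta,\varepsilon)=\Delta\cdot\sup\Big\{\frac{\ell(u)}{u^2}:\ u\ge\varepsilon,\ \Psi(u)\le\Delta\Big\}.$$

**Theorem 6.2.** For every $\ell$,
$$\mathcal K(c\Delta,\varepsilon)\le\mathcal N(\Delta,\varepsilon)\le1+2\mathcal K(4\Delta,\varepsilon).$$
Moreover, $\mathcal N$ is finite if $\Delta<\Delta_\star$ and infinite if $\Delta>\Delta_\star$.

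The upper bound is essentially Tyurin's [12]. The lower bound shows that a gradient-dependent step size is optimal for every $\ell$, up to the rescaling of $\Delta$.

For $\ell(u)=L_0+L_1u^\rho$ and $\Psi(\varepsilon)\le c\Delta$, the results read as follows.

| Regime | Optimal deterministic complexity | Shuffled Adam |
|---|---|---|
| $\rho<2$ | $\Theta(L_0\Delta\varepsilon^{-2}+L_1\Delta\varepsilon^{\rho-2})$ | converges; our bound is polynomial in $\Delta$ |
| $\rho=2$ | $\Theta(L_0\Delta\varepsilon^{-2}+L_1\Delta)$ | converges; our bound is exponential in $L_1\Delta$ |
| $\rho>2$, $\Delta<\Delta_\star$ | bounded independently of $d$ | converges |
| $\rho>2$, $\Delta>\Delta_\star$ | $e^{\Theta(d)}$ at fixed $\varepsilon$, also with randomness | no finite bound, even for $d=2$ |

## 7 Discussion

**What adaptivity can achieve.** Adaptive steps can greatly shorten the running time within the tractable regime [2, 3, 4]. Theorem 4.1 shows that they cannot enlarge that regime. An efficiency guarantee beyond it must use further structure, such as convexity or a gradient bound.

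**Limitations.**

- The single value $\Delta=\Delta_\star$ is not classified.
- With a prescribed small initial gradient, we locate the threshold only up to an absolute factor.
- The lower bound is a worst-case statement in exact arithmetic. Its functions depend on $T$ and are extremely steep near the tip.
- Theorem 4.2 uses horizon-dependent hyperparameters, and we do not claim that its dependence on $d$, $M$ or $\varepsilon$ is optimal. Under (I), it gives high confidence only when $\Delta$ is well below $\Delta_\star$.

## 8 Conclusions and future directions

The integral $\int_0^\infty u\,du/\ell(u)$ separates efficient nonconvex optimization from exponential complexity. Shuffled Adam converges at every gap below it, and no method is efficient above it. This answers the question of [3] on higher-order polynomial smoothness.

**Future directions.** It remains to find Adam's optimal dependence on $\Delta$ at quadratic growth. A second question is the exact threshold when the initial gradient is small.

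## References

[1] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[2] J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. ICLR, 2020.

[3] B. Wang, Y. Zhang, H. Zhang, Q. Meng, R. Sun, Z.-M. Ma, T.-Y. Liu, Z.-Q. Luo, W. Chen. Provable adaptivity of Adam under non-uniform smoothness. KDD, 2024. arXiv:2208.09900.

[4] B. Wang, H. Zhang, Q. Meng, R. Sun, Z.-M. Ma, W. Chen. On the convergence of Adam under non-uniform smoothness: Separability from SGDM and beyond. arXiv:2403.15146.

[5] H. Li, A. Rakhlin, A. Jadbabaie. Convergence of Adam under relaxed assumptions. NeurIPS, 2023.

[6] Y. Hong, J. Lin. On convergence of Adam for stochastic optimization under relaxed assumptions. arXiv:2402.03982.

[7] R. Jin, D. Cheng, L. Chen, J. Luo, H. Zhou, Y. Zhang. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787.

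[8] Q. He, P. Yu, Z. Chen, H. Huang. Revisiting convergence: Shuffling complexity beyond Lipschitz smoothness. arXiv:2507.08913.

[9] R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. JMLR, 2020.

[10] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.

[11] H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. NeurIPS, 2023.

[12] A. Tyurin. Toward a unified theory of gradient descent under generalized smoothness. ICML, 2025.

[13] M. Nagumo. Über die Differentialgleichung $y''=f(x,y,y')$. Proc. Phys.-Math. Soc. Japan, 1937.

[14] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[15] G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. JMLR, 2022.

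[16] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

## Appendix A. Auxiliary lemmas

Since $\ell$ is nondecreasing,
$$\frac{u^2}{\ell(u)}\le2\Psi(u),\qquad \Psi(au)\le a^2\Psi(u)\quad(a\ge1).\tag{2}$$
Also $u^2/\ell(u)\le\frac83(\Psi(u)-\Psi(u/2))$. Hence $u^2/\ell(u)\to0$ as $u\to\infty$ whenever $\Delta_\star<\infty$.

**Lemma A.1.** Let $f$ be $\ell$-smooth and bounded below.

(i) If $\|\nabla f(x)\|\le u<u'$, then $\|\nabla f\|\le u'$ and $\|\nabla^2f\|\le\ell(u')$ on the ball of radius $(u'-u)/\ell(u')$ about $x$.

(ii) $\Psi(\|\nabla f(x)\|)\le f(x)-f^*$ for all $x$.

*Proof.* (i) Along a ray from $x$, the gradient changes at rate at most $\ell(u')$ until its norm first reaches $u'$.

(ii) Assume $\nabla f(x)\ne0$ and follow the unit-speed steepest descent curve from $x$. Let $u$ be the gradient norm along it. Then $f'=-u$ and $|u'|\le\ell(u)$, so $f-\Psi(u)$ is nonincreasing. If the curve ends at finite length, $u$ tends to zero there. Otherwise $\liminf u=0$, because $f$ is bounded below. In both cases $f(x)-\Psi(\|\nabla f(x)\|)\ge f^*$. ∎

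By (i), whenever $\|\nabla f(x)\|\le u$,
$$f\Big(x-\frac{\nabla f(x)}{\ell(2u)}\Big)\le f(x)-\frac{\|\nabla f(x)\|^2}{2\ell(2u)}.\tag{3}$$

**Lemma A.2 (Slope profile).** Let $\lambda$ be continuous, positive and nondecreasing on $[0,\infty)$. Let $0\le V<U$, $\delta\ge U/\lambda(U)$ and $\sigma\in(0,1)$. There is a smooth nonincreasing $P:[0,\infty)\to[V,U]$, equal to $U$ on $[0,\delta]$ and to $V$ on some $[t_*,\infty)$, such that
$$|P'|\le\lambda(P),\qquad \int_0^{t_*}P\le\delta U+(1+\sigma)\int_V^U\frac{u\,du}{\lambda(u)},$$
$$\frac{P(t)}{\max\{\delta,t\}}\le\frac{\lambda((1+\sigma)P(t))}{\sigma}.$$

*Proof.* Keep the value $U$ until time $\delta+\varsigma$. Then solve $P'=-\lambda(P)/(1+\sigma/2)$ until $P$ reaches $V$, and keep the value $V$ afterwards. The integral over the decreasing stretch is $(1+\sigma/2)\int_V^Uu\,du/\lambda(u)$.

Mollify with a kernel supported in $[-\varsigma,\varsigma]$. The function $\lambda$ is positive and uniformly continuous on $[V,U]$, so the first two claims hold for small $\varsigma$.

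For the last claim, suppose first that $(1+\sigma)P(t)>U$. Then the left side is at most $U/\delta\le\lambda(U)$, which suffices. Otherwise, by time $t$ the profile has fallen from $(1+\sigma)P(t)$ to $P(t)$ at speed at most $\lambda((1+\sigma)P(t))$. Thus $t\ge\sigma P(t)/\lambda((1+\sigma)P(t))$. ∎

## Appendix B. Proof of Theorem 4.1

The construction has parameters $\sigma\in(0,1/10]$, $\kappa=\sigma^2$, $p\in(0,1)$, $r_1>0$ and $\delta>0$. They are chosen in B.3 and B.4.

### B.1 Hiding the tip

Fix a smooth radial cutoff $\chi:\mathbb R^d\to[0,1]$, equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$. Its first two derivatives are bounded by an absolute constant $C_\chi\ge10$.

Put $a=\kappa/C_\chi$ and $r_{j+1}=par_j$. Draw $\zeta_1,\dots,\zeta_T$ independently and uniformly from $[-1,1]$, and set
$$o_0=0,\qquad o_j=o_{j-1}+ar_j\zeta_je_1.$$
For $j\le T+1$, let $B_j$ be the closed ball of radius $r_j$ about $o_{j-1}$. Define
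$$\Theta(x)=x-\sum_{j=1}^T(o_j-o_{j-1})\,\chi\Big(\frac{x-o_{j-1}}{r_j}\Big).$$

The ball $B_{j+1}$ lies strictly inside the ball of radius $r_j/2$ about $o_{j-1}$. So at each point at most one summand has nonzero derivatives. This gives $\|D\Theta-\mathrm{Id}\|\le\kappa$. It also gives $\|D^2\Theta\|\le\kappa/r_j$ where the $j$th summand varies.

Since $\Theta(o_T)=0$,
$$(1-\kappa)\|x-o_T\|\le\|\Theta(x)\|\le(1+\kappa)\|x-o_T\|.\tag{4}$$
In particular, $\|\Theta\|\le2r_j$ on $B_j$. Outside $B_{j+1}$, all summands after the $j$th vanish.

### B.2 A funnel with a hidden exit

Draw $\omega$ uniformly from the unit sphere of $e_1^\perp$, independently of the $\zeta_j$.

Mollify $q\mapsto\min\{\kappa/2,\kappa-q\}$ with a symmetric kernel. This gives a smooth concave function $\gamma$ with
$$\gamma(q)=\kappa/2\quad(q\le\kappa/4),\qquad \gamma(q)=\kappa-q\quad(q\ge3\kappa/4),\qquad|\gamma''|\le C/\kappa.$$
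Assume $\delta\le\kappa r_{T+1}/16$, and define
$$N(y)=\sqrt{\|y\|^2+\delta^2},\qquad q(y)=\frac{\langle\omega,y\rangle+\delta}{N(y)},\qquad H=N\,\gamma(q).$$

Write $A=\gamma(q)-q\gamma'(q)$ and $B=-\gamma'(q)$. Concavity gives $A\in[\kappa/2,\kappa]$ and $B\in[0,1]$. Differentiating,
$$\nabla H=A\nabla N-B\omega,\qquad \nabla^2H=A\nabla^2N+\frac{\gamma''(q)}N(\omega-q\nabla N)(\omega-q\nabla N)^\top.$$
Here $\|\nabla N\|\le1$, $\|\nabla^2N\|\le1/N$ and $|q|\le\sqrt2$. Therefore
$$\|\nabla H\|\le1+\kappa,\qquad \|\nabla^2H\|\le\frac{C}{\kappa N},\qquad |H|\le2N.$$

We next bound the gradient from below.

*Case $q\ge3\kappa/4$.* This case includes the set $\{H\le0\}$. Here $A=\kappa$, $B=1$ and $\gamma''=0$. So $\|\nabla H\|\ge1-\kappa$ and $\|\nabla^2H\|\le\kappa/N$.

*Case $q<3\kappa/4$.* We must have $\|y\|\ge\delta/2$, since otherwise $q>0.4$. Thus $\|\nabla N\|^2\ge1/5$. Also $\langle\omega,\nabla N\rangle\le q\le\kappa$. Consequently
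$$\|\nabla H\|^2\ge\frac{A^2}5-2AB\kappa+B^2\ge A^2\Big(\frac15-\kappa^2\Big)\ge\frac{\kappa^2}{36}.$$

Now let $h=H\circ\Theta$. On $B_j$ we have $N\circ\Theta\le3r_j$, so $\|D^2\Theta\|\le3\kappa/(N\circ\Theta)$ everywhere. The chain rule gives
$$\frac\kappa7\le\|\nabla h\|\le1+3\kappa,\qquad \|\nabla^2h\|\le\frac{C}{\kappa\max\{\delta,|h|\}}\qquad\text{on }\mathbb R^d,\tag{5}$$
$$\|\nabla h\|\ge1-2\kappa,\qquad\|\nabla^2h\|\le\frac{C\kappa}{\max\{\delta,|h|\}}\qquad\text{on }\{h\le0\}.\tag{6}$$

### B.3 The objective

For a large absolute constant $C_1$, put
$$\lambda_-(u)=\frac{\ell((1-3\sigma)u)}{1+C_1\sigma},\qquad\lambda_+(u)=\frac{\kappa^2}{C_1}\,\ell\Big(\frac{\kappa u}{14}\Big).$$
Take $V\ge4\varepsilon/\kappa$ and $r_1=V/\lambda_+(2V)$. Together with $p$, this fixes all the radii.

For $U\ge2V$, let $\delta=U/\min\{\lambda_-(U),\lambda_+(U)\}$. Since $\Delta_\star<\infty$, we have $\delta U\to0$ as $U\to\infty$. Choose $U$ so large that
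$$\delta\le\kappa r_{T+1}/16\qquad\text{and}\qquad2\delta U\le\sigma\Delta_\star.$$

Lemma A.2 supplies a profile $P_-$ for $\lambda_-$ falling from $U$ to $0$. It also supplies a profile $P_+$ for $\lambda_+$ falling from $U$ to $V$. Define $\varphi(0)=0$ and $\varphi'(\pm t)=P_\pm(t)$ for $t\ge0$. Both profiles equal $U$ near zero, so $\varphi$ is smooth. Set
$$f=\varphi\circ h.$$

**Smoothness.** Write $P=\varphi'(h)$. Then
$$\|\nabla f\|=P\|\nabla h\|,\qquad\|\nabla^2f\|\le|\varphi''(h)|\,\|\nabla h\|^2+P\|\nabla^2h\|.$$
On $\{h\le0\}$, Lemma A.2, (5) and (6) give
$$\|\nabla^2f\|\le\Big((1+3\kappa)^2+\frac{C\kappa}\sigma\Big)\lambda_-((1+\sigma)P)\le\ell\big((1-3\sigma)(1+\sigma)P\big)\le\ell(\|\nabla f\|).$$
The last step uses $(1-3\sigma)(1+\sigma)\le1-2\kappa$. On $\{h\ge0\}$, Lemma A.2 and (5) give
$$\|\nabla^2f\|\le\Big(2+\frac C{\kappa\sigma}\Big)\lambda_+((1+\sigma)P)\le\ell(\kappa P/7)\le\ell(\|\nabla f\|).$$
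So $f$ is $\ell$-smooth.

**Starting point.** Let $t_*$ be the time from Lemma A.2 for $P_+$. This profile falls from $2V$ to $V$ at speed at most $\lambda_+(2V)$, so $t_*\ge r_1$.

Let $x_0$ be the point on the positive $e_1$-axis with $\frac\kappa2N(x_0)=t_*$. It is deterministic and lies outside $B_1$. Since $\omega\perp e_1$, we have $q(x_0)<\kappa/4$. Hence $h(x_0)=t_*$ and $\|\nabla f(x_0)\|\le\kappa V/2$. We use $x_0$ as the starting point. A translation along $e_1$ moves it to the origin.

**Initial gap.** The integral bounds in Lemma A.2 yield
$$f(x_0)-f^*\le(1+C\sigma)\Delta_\star+\frac C{\kappa^4}\int_{\kappa V/14}^\infty\frac{u\,du}{\ell(u)}.\tag{7}$$

For (a) and (b), choose $\sigma=c\min\{1,\Delta/\Delta_\star-1\}$. Then choose $V$ so large that the last term is at most $\sigma\Delta_\star$. For small $c$, the gap is at most $\Delta$.

For (c), choose $\sigma=1/10$ and $V=4\varepsilon/\kappa$. Then (7) is at most $C\Delta_\star$, and $\|\nabla f(x_0)\|\le2\varepsilon$.

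### B.4 No method finds the exit

Let $\Theta_j$ be $\Theta$ with only its first $j$ summands, and put
$$\bar f_j=\varphi\Big(\frac\kappa2N\circ\Theta_j\Big).$$
This function depends only on $\zeta_1,\dots,\zeta_j$.

Suppose that a point $x$ satisfies
$$x\notin B_{j+1}\qquad\text{and}\qquad\langle\omega,\Theta(x)\rangle\le\frac\kappa8\|\Theta(x)\|.\tag{8}$$
By (4), $\|\Theta(x)\|\ge(1-\kappa)r_{T+1}$, so $\delta<\frac\kappa8\|\Theta(x)\|$. Thus $q(\Theta(x))<\kappa/4$, and $f=\bar f_j$ in a neighborhood of $x$. Moreover,
$$\|\nabla f(x)\|\ge V\cdot\frac\kappa2\cdot(1-\kappa)\frac{\|\Theta(x)\|}{N(\Theta(x))}>\varepsilon.$$

Consider a simulated run in which the $j$th query $\tilde x_j$ is answered using $\bar f_j$. Then $\tilde x_j$ depends only on the method's random seed and on $\zeta_1,\dots,\zeta_{j-1}$. Given these, the event $\tilde x_j\in B_{j+1}$ confines $\zeta_j$ to an interval of length $2p$. Its probability is at most $p$.

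The vector $\Theta(\tilde x_j)$ is independent of $\omega$. On the unit sphere of $\mathbb R^k$, a cap $\{\langle\omega,e\rangle>s\}$ with $\|e\|\le1$ has measure at most $e^{-ks^2/2}$ [16, Lemma 2.2]. So the second condition in (8) fails at $\tilde x_j$ with probability at most
$$e^{-(d-1)\kappa^2/128}\le e^{-\sigma^4d/256}.$$

If every $\tilde x_j$ satisfies (8), induction on $j$ shows that the real run on $f$ equals the simulated run. All its gradients then have norm greater than $\varepsilon$. Taking $p=e^{-\sigma^4d/256}$ and applying a union bound proves (a).

For (b), take $d=2$ and $p=1/(2T)$. Each $\bar f_j$ is even in the second coordinate, so the simulated queries of a zero-respecting method stay on the $e_1$-axis. The map $\Theta$ preserves this axis, so the second condition in (8) always holds. The first holds for all $j$ with probability at least $1/2$. Some realization of $f$ therefore proves (b).

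Using the second choice of $\sigma$ and $V$ in B.3 proves (c). ∎

## Appendix C. Proof of Theorem 4.2

### C.1 Notations and localization

Put
$$A_t=\sqrt{v_t}+\xi,\qquad s_t=w_{t+1}-w_t,\qquad s_{-1}=0,\qquad\bar\beta=\frac{\beta_1}{1-\beta_1}.$$
The auxiliary sequence $z_t=w_t+\bar\beta s_{t-1}$ satisfies
$$z_{t+1}-z_t=-\eta\frac{g_t}{A_t}-\bar\beta s_{t-1}\Big(1-\frac{A_{t-1}}{A_t}\Big).\tag{9}$$

Epoch $k$ is $J_k=\{kn,\dots,kn+n-1\}$. Let $x_k=z_{kn}$ and $G_k=\nabla f(x_k)$. Let $\tau$ be the first $k$ with $f(x_k)-f^*>\Delta'$, capped at $K$.

Since $\beta_2^{T-1}\ge1/e$, for $j\le t<T$ we have, coordinatewise,
$$A_j\le2A_t,\qquad v_t\ge\frac1{eT}\sum_{i\le t}g_i^2.\tag{10}$$
As $|m_t|\le\max_{i\le t}|g_i|$, it follows that $\|s_t\|_\infty\le2\theta$.

The point $x_{k+1}$ and all $w_t$ with $t\in J_k$ lie within distance
$$\varrho_k=\sum_{t\in J_k}\|s_t\|+\bar\beta\big(\|s_{kn-1}\|+\|s_{kn+n-1}\|\big)\le4b\theta\sqrt d\le M/L$$
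of $x_k$.

For $k<\tau$, Lemma A.1(ii) gives $\|G_k\|\le M$. Since $R\ge2M$, Lemma A.1(i) gives $\|\nabla f\|\le2M$ and $\|\nabla^2f\|\le L$ on the ball of radius $M/L$ about $x_k$. Under (S), we also have $\|\nabla f_i\|\le R$ and $\|\nabla^2f_i\|\le L$ on this ball. Under (I), the conditional second moment of $g_k$ is at most $R^2$.

### C.2 Pathwise sums

All sums below run over $t<\tau n$ or $k<\tau$. Put
$$S=\frac1T\sum_t\|g_t\|^2,\qquad\hat\Lambda=\log(e+S/\xi^2).$$
Under (S), $S\le R^2$ and $\hat\Lambda\le\Lambda$. Under (I), $\mathbb ES\le R^2$, and Jensen's inequality gives $\mathbb E\hat\Lambda\le\Lambda$.

In each coordinate,
$$\sum_t\frac{g_t^2}{A_t^2}\lesssim T\hat\Lambda,\qquad\sum_ts_t^2\lesssim\theta^2\hat\Lambda,\qquad\sum_t\Big|1-\frac{A_{t-1}}{A_t}\Big|\lesssim\hat\Lambda.\tag{11}$$

The first bound follows from (10) and the inequality
$$\sum_t\frac{a_t}{\xi^2+\sum_{i\le t}a_i}\le\log\Big(1+\frac{\sum_ta_t}{\xi^2}\Big),\qquad a_t=g_t^2/T.$$

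The second follows from the first, using $m_t^2\le(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}g_j^2$ and $A_j\le2A_t$.

For the third, $\log A_t$ decreases by at most $1/T$ per step, and its net increase is at most $\log(1+\sqrt S/\xi)$. Its total variation is therefore $O(\hat\Lambda)$. Now use $|1-y|\le2|\log y|$ for $0<y\le2$.

By Cauchy–Schwarz, (11) and $\theta bL\le R$,
$$L\sum_k\varrho_k^2\lesssim Lb^2\theta^2d\hat\Lambda\le\theta bRd\hat\Lambda.\tag{12}$$

### C.3 Descent over one epoch

Fix $k<\tau$ and $t\in J_k$. Define
$$\bar A_k=\sqrt{\beta_2v_{kn-1}+nR^2/T}+\xi,\qquad Q_k=\langle G_k,G_k/\bar A_k\rangle,\qquad Y_t=\frac{T(A_t-\bar A_k)^2}{4nR^2}.$$
We have $(A_t-\bar A_k)^2\le|v_t-\beta_2v_{kn-1}-nR^2/T|$.

- Under (S), $|v_t-\beta_2v_{kn-1}|\le nR^2/T$. Hence $Y_t\le1/2$ in every coordinate.
- Under (I), $Y_t\le(g_t^2+R^2)/(4R^2)$. Hence its conditional mean is at most $1/2$ in every coordinate.

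Young's inequality and $\bar A_k\ge R\sqrt{n/T}$ give, coordinatewise,
$$\Big|G_kg_t\Big(\frac1{A_t}-\frac1{\bar A_k}\Big)\Big|\le Y_t\frac{G_k^2}{\bar A_k}+R\sqrt{\frac nT}\,\frac{g_t^2}{A_t^2}.\tag{13}$$

Under (S), write $\frac1n\sum_{t\in J_k}g_t=G_k+e_k$. Under (I), write the conditional mean of $g_k$ as $G_k+e_k$. In both cases $\|e_k\|\le L\varrho_k$. Therefore
$$\eta n\,|\langle G_k/\bar A_k,e_k\rangle|\le\frac{\eta n}4Q_k+\frac{\theta\sqrt n}{R}L^2\varrho_k^2\le\frac{\eta n}4Q_k+L\varrho_k^2.\tag{14}$$

Insert (9), (13) and (14) into
$$f(x_{k+1})\le f(x_k)+\langle G_k,x_{k+1}-x_k\rangle+\tfrac L2\varrho_k^2.$$
The result is
$$f(x_{k+1})\le f(x_k)-\frac{\eta n}4Q_k+Z_k+E_k,\tag{15}$$
where
$$E_k=2L\varrho_k^2+\sum_{t\in J_k}\Big(\eta R\sqrt{\frac nT}\,\Big\|\frac{g_t}{A_t}\Big\|^2+2\theta bM\Big\|1-\frac{A_{t-1}}{A_t}\Big\|_1\Big).$$
Under (S), $Z_k=0$. Under (I), $Z_k$ is the integrable martingale difference obtained by centering $g_k$ and $Y_k$.

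By (11) and (12), $\sum_kE_k\lesssim\theta bRd\hat\Lambda$. The condition on $\theta$ thus gives $\sum_kE_k\le\mu$ under (S), and $\mathbb E\sum_kE_k\le\mu$ under (I).

### C.4 Conclusion

Summing (15) gives
$$f(x_\tau)-f^*+\frac{\eta n}4\sum_kQ_k\le\Delta+\mu.\tag{16}$$
This holds pathwise under (S) and in expectation under (I).

We have $\|\bar A_k\|_\infty\le\sqrt{S+R^2}+\xi$ and $\|\nabla f(w_t)\|\le\|G_k\|+L\varrho_k$ for $t\in J_k$. On the event $\tau=K$, it follows that
$$\frac1T\sum_{t<T}\|\nabla f(w_t)\|^2\le\frac{2(\sqrt{S+R^2}+\xi)}K\sum_kQ_k+\frac LK\sum_kE_k.\tag{17}$$
Note also that $L/K=Ln/T\le R/(\theta T)$.

Under (S), $\Delta+\mu\le\Delta'$, so (16) forces $\tau=K$. It also gives $\sum_kQ_k\le8\Delta/(\eta n)$. Substituting into (17) proves (1).

Under (I), (16) gives $\Pr[\tau<K]\le2\Delta/\Delta'=p$. By Markov's inequality, each of the bounds
$$\sum_kQ_k\le\frac{8\Delta}{\eta p},\qquad S\le\frac{R^2}p,\qquad\sum_kE_k\le\frac\Delta p$$
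fails with probability at most $p$. Substituting them into (17) completes the proof. ∎

## Appendix D. Proofs for Section 6

### D.1 Proof of Theorem 6.1

Start at $0$, and stop at the first $\varepsilon$-stationary point. At the current point $x$, proceed as follows.

If $\|\nabla f(x)\|\le u$, take the step (3). There are at most $2\ell(2u)\Delta/\varepsilon^2$ such steps.

Otherwise, query a net of mesh $u/(4\ell(u))$ in the ball of radius $4\Delta/u$ about $x$, and move to its lowest point. By the standard volume bound, $(1+32\ell(u)\Delta/u^2)^d$ points suffice.

To bound the progress of this search, let $y$ minimize $f(y)+\frac u4\|y-x\|$. Then $\|\nabla f(y)\|\le u/4$ and $\|y-x\|\le4\Delta/u$. Since $\|\nabla f(x)\|>u$, Lemma A.1(i) gives $\|y-x\|\ge3u/(4\ell(u))$. Thus
$$f(y)\le f(x)-\frac{3u^2}{16\ell(u)}.$$

Within distance $u/(4\ell(u))$ of $y$, the gradient norm is at most $u/2$. Some net point therefore has value at most $f(y)+u^2/(8\ell(u))$. Each search lowers $f$ by at least $u^2/(16\ell(u))$, so there are at most $16\ell(u)\Delta/u^2$ searches. ∎

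### D.2 Proof of Theorem 6.2

**Upper bound.** Iterate (3) with $u=\|\nabla f(x)\|$. Each step lowers $f$ by at least $u^2/(2\ell(2u))$. Lemma A.1(ii) and (2) give $\Psi(2u)\le4\Delta$. While $u>\varepsilon$, the decrease is therefore at least $\Delta/(2\mathcal K(4\Delta,\varepsilon))$, which proves the upper bound.

If $\Delta<\Delta_\star$, then $u\le\Psi^{-1}(\Delta)$ throughout, so $\mathcal N$ is finite. If $\Delta>\Delta_\star$, Theorem 4.1 shows that $\mathcal N$ is infinite.

**Lower bound.** Carmon et al. [14] use the smooth function
$$F_N(z)=-\psi(1)\phi(z_1)+\sum_{i=2}^N\big[\psi(-z_{i-1})\phi(-z_i)-\psi(z_{i-1})\phi(z_i)\big],$$
where $\psi,\phi$ are specific bounded, nonnegative, nondecreasing functions. This formula and their Lemmas 1–3 give the following facts.

1. $|F_N|\le CN$, $\|\nabla F_N\|_\infty\le C$ and $\|\nabla^2F_N\|\le C$.
2. Every partial derivative is nonpositive. If $|z_N|<1$, one of them is less than $-1$.
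3. If $z_i=\dots=z_N=0$, then $\partial_jF_N(z)=0$ for all $j>i$.

Their Proposition 1 transfers lower bounds from zero-respecting methods to all deterministic methods. It applies to any class closed under $f\mapsto f(O^\top\cdot)$, where $O$ has orthonormal columns. The union over $d$ of our classes has this property.

Let $\chi$ be the one-dimensional cutoff from B.1, and let $C_2$ be a large absolute constant. Fix a smooth $\upsilon$ that vanishes near $0$, has $-C_2\le\upsilon'\le0$, and has $\upsilon'(t)=-C_2$ for $|t|\ge1$. Define
$$E(z)=\chi\Big(\frac{z_N}{2N}\Big)F_N(z)+\upsilon(z_N).$$

If $|z_N|<1$, fact 2 gives $\|\nabla E\|>1$. If $|z_N|\ge1$, fact 1 gives $\partial_NE\le C-C_2<-1$. Also $\|\nabla^2E\|\le C_3$ for an absolute constant $C_3$.

Take any $u\ge\varepsilon$ with $\Psi(u)\le c\Delta$, and set
$$r=\frac{C_3u}{\ell(u)},\qquad N=\Big\lceil\frac{c\Delta\,\ell(u)}{u^2}\Big\rceil.$$
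The function $urE(x/r)$ has gradient norm greater than $u$ and Hessian norm at most $\ell(u)$. It is therefore $\ell$-smooth.

On $\{x_N\ge2Nr\}$, it depends only on $x_N$ and has slope $-C_2u$. Replace this slope by $-P(x_N-2Nr)$, where $P$ comes from Lemma A.2 with
$$\lambda=\ell,\qquad U=C_2u,\qquad V=0,\qquad\delta=U/\ell(U),\qquad\sigma=1/2.$$
The resulting function $f$ is smooth, $\ell$-smooth and bounded below. By (2),
$$f(0)-f^*\le CN\frac{u^2}{\ell(u)}+4\Psi(C_2u)\lesssim c\Delta+\Psi(u).$$
This is at most $\Delta$ when $c$ is small.

By fact 3, the first $N$ queries of a zero-respecting method have last coordinate zero. Their gradient norms exceed $u\ge\varepsilon$. Taking the supremum over admissible $u$ gives $\mathcal N(\Delta,\varepsilon)\ge\mathcal K(c\Delta,\varepsilon)$. ∎
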